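\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\LV}{\mathcal L_V}
\newcommand{\MV}{\mathcal M_V}
\newcommand{\osc}[1]{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|_\beta}

\title{The Poisson Equation under Drift and Minorization:\\
Lipschitz Continuity from a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of stochastic approximation with Markovian noise relies on the regularity of the solution of a parameter-dependent Poisson equation. Car\`e, Cs\'aji, Gerencs\'er, Gerencs\'er and R\'asonyi proved that the centered solution is Lipschitz continuous in the parameter, in a weighted sup-norm. They assume that the kernels satisfy the drift and minorization conditions of Hairer and Mattingly uniformly, that the kernels and the right hand sides are Lipschitz continuous, and that the right hand sides have uniformly bounded weighted oscillation. We give a short, self-contained proof of this theorem, with the same assumptions and no larger constants. A suitable multiple of the minorizing measure is subtracted from the kernel at every state, including those where the minorization fails. The resulting signed kernel is a strict contraction on the whole weighted space. Its Neumann series yields the invariant measure, geometric ergodicity, the solution and the Lipschitz bounds, so no ergodic theorem is needed as an input. We also prove the version in which drift and minorization hold only for a power of the kernel, under the same one-step growth condition as in the original work.
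\end{abstract}

\section{Introduction}

In stochastic approximation with Markovian noise, as developed in \cite{BMP}, a parameter $\theta$ is updated using observations of a Markov chain whose kernel $P_\theta$ itself depends on $\theta$. To compare the algorithm with its mean differential equation, one writes the noise as a martingale difference plus a remainder. This is done by means of the Poisson equation
\begin{equation}\label{eq:poisson}
(I-P_\theta^\ast)u_\theta=f_\theta-h_\theta,\qquad h_\theta=\mu_\theta^\ast(f_\theta).
\end{equation}
Here $P_\theta^\ast$ is the action of the kernel on functions and $\mu_\theta^\ast$ is its invariant probability measure. The parameter changes at every step, so the remainder contains differences $u_\theta-u_{\theta'}$, and these have to be estimated.

Car\`e, Cs\'aji, B.~Gerencs\'er, L.~Gerencs\'er and R\'asonyi \cite[Theorem 2]{CCGGR} obtained such an estimate under uniform drift and minorization conditions and Lipschitz conditions on the data, restated below as Assumptions \ref{as:drift}--\ref{as:f}. They showed that $h_\theta$ and the particular solution $u_\theta=\sum_{n\ge0}(P_\theta^{\ast n}f_\theta-h_\theta)$ are Lipschitz continuous in $\theta$. Their proof starts from the contraction theorem of Hairer and Mattingly \cite{HM}, establishes four lemmas on the action of the kernels and their powers on measures, and then compares two series term by term.

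The \emph{contribution} of this paper is a proof that rests on one elementary inequality. Under the drift and minorization conditions there is a measure $\nu$, independent of $\theta$, such that
\begin{equation}\label{eq:intro}
\|P_\theta^\ast\varphi-\nu(\varphi)\|_\beta\le\alpha\|\varphi\|_\beta,\qquad\alpha<1,
\end{equation}
in a weighted sup-norm $\|\cdot\|_\beta$. Once $\nu$ is chosen, this takes one line on the minorization set and one line off it. Hence $G_\theta=(I-P_\theta^\ast+\nu)^{-1}$ exists, and we shall see that
\[
\mu_\theta^\ast=\nu G_\theta,\qquad u_\theta=(I-\nu G_\theta)\,G_\theta f_\theta .
\]
The theorem then follows from the formula for the difference of two inverses.

Let us place this argument among earlier ones. The shortest previous route known to us has two stages. The first is a proof of geometric ergodicity. Hairer and Mattingly \cite{HM}, from whom we take the tuned weight $1+\beta V$, compare pairs of states and identify a Lipschitz seminorm with a quotient norm; the recent extension \cite{ZZ} proceeds in the same way. Ca\~nizo and Mischler \cite[Section 3]{CM} work instead with signed measures of mass zero, through an intermediate local coupling condition. In the second stage one constructs the fundamental kernel $\sum_n(P_\theta^{\ast n}-\mu_\theta^\ast)$ and applies perturbation identities going back to Schweitzer \cite{Sch}. For general state spaces see \cite{GM}, \cite{AM} and \cite[Proposition 3.1]{BDD}. Our last step is this same algebra. What we save is the separate ergodic theory: \eqref{eq:intro} concerns one state at a time and holds for all functions of finite norm, and it provides the inverse before an invariant measure is known to exist.

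Subtracting a rank-one term from a kernel is also an old idea. When the minorization holds on the whole space, it is Doeblin's argument, see \cite[Section 2]{CM}. For finite chains, $G_\theta$ is the generalized fundamental matrix of Kemeny \cite{Kem}, and the formula $\mu_\theta^\ast=\nu G_\theta$ is classical. Closest to our method is the residual kernel of Nummelin \cite{Num}, used for perturbation bounds by Kartashov \cite{Kar} and by Herv\'e and Ledoux \cite{HL23}. There the minorizing measure is subtracted only where the difference stays non-negative. That construction applies to periodic chains as well, so the convergence of the series defining $u_\theta$ needs a further argument, such as the spectral one in \cite{HL20}. We give up non-negativity in order to keep the subtracted term constant in the state, and convergence then follows from a one-line identity. We have not found in the literature the observation that a contraction survives this change.

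The paper is arranged as follows. Section \ref{sec:contraction} proves \eqref{eq:intro} and constructs the invariant measure. Section \ref{sec:existence} solves the Poisson equation. The main result, Theorem \ref{th:main}, is proved in Section \ref{sec:lipschitz}. Section \ref{sec:relaxed} treats conditions imposed on a power of the kernel, and Section \ref{sec:discussion} contains some closing comments. Two routine verifications are placed in the Appendix. Our Theorems \ref{th:exist}--\ref{th:main-r} correspond to Theorems 1--4 of \cite{CCGGR}, and no result of the works cited above is used in their proofs.

\section{On a Rank-One Correction of the Kernel}\label{sec:contraction}

Let $(\X,\mathcal A)$ be a measurable space and $\Theta$ a non-empty subset of a normed space. For each $\theta\in\Theta$ let $P_\theta$ be a Markov kernel on $\X$. We write $\eta(\varphi)=\int\varphi\,\mathrm d\eta$ and $P_\theta^\ast\varphi(x)=\int\varphi(y)P_\theta(x,\mathrm dy)$. The following two conditions are those of \cite{CCGGR}.

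\begin{assumption}[Uniform Drift]\label{as:drift}
For some measurable $V:\X\to[0,\infty)$, $\gamma\in(0,1)$ and $K\ge0$, the inequality $P_\theta^\ast V\le\gamma V+K$ holds for every $\theta\in\Theta$.
\end{assumption}

\begin{assumption}[Local Minorization]\label{as:minor}
For some $R>2K/(1-\gamma)$, $\bar\alpha\in(0,1)$ and probability measure $\bar\mu$, the inequality $P_\theta(x,\cdot)\ge\bar\alpha\bar\mu$ holds for every $\theta\in\Theta$ and every $x$ with $V(x)\le R$.
\end{assumption}

Fix any $\beta>0$ with $\beta K<\bar\alpha$, and then any $\alpha$ with
\begin{equation}\label{eq:alpha}
\max\Big\{1-\bar\alpha+\beta K,\ \frac{2+2\beta K+\gamma\beta R}{2+\beta R}\Big\}\le\alpha<1 .
\end{equation}
This is possible because $2K<(1-\gamma)R$. Every pair $(\beta,\alpha)$ prescribed in \cite[Proposition 2]{CCGGR} is among these choices. We shall use the abbreviations
\[
W:=1+\beta V,\qquad a:=\frac1{1-\alpha},\qquad m:=1+\frac{\beta K}{1-\gamma}.
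\]

Let $\LV$ be the Banach space of measurable functions $\varphi:\X\to\mathbb R$ with $\|\varphi\|_\beta<\infty$, where
\[
\|\varphi\|_\beta:=\sup_x\frac{|\varphi(x)|}{W(x)},\qquad\text{and put}\qquad
\osc{\varphi}:=\min_{c\in\mathbb R}\|\varphi+c\|_\beta .
\]
The norm of a linear operator or functional on $\LV$ is denoted by $\|\cdot\|$, and juxtaposition means composition. Assumption \ref{as:drift} gives $\|P_\theta^\ast\|\le1+\beta K$.

Let $\MV$ be the space of signed measures $\eta$ with $|\eta|(W)<\infty$. Such a measure is a functional on $\LV$ of norm $|\eta|(W)$. The space $\MV$ is complete in this norm, since multiplication by $W$ maps it isometrically onto the finite signed measures with the total variation norm.

Real numbers will be identified with constant functions. Thus a functional is also an operator on $\LV$ whose values are constants. As $W\ge1$, its norm as an operator is at most its norm as a functional.

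\begin{proposition}\label{pr:key}
Under Assumptions \ref{as:drift} and \ref{as:minor} there is a measure $\nu\in\MV$, independent of $\theta$, such that $Q_\theta:=P_\theta^\ast-\nu$ satisfies $\|Q_\theta\|\le\alpha$ for all $\theta\in\Theta$.
\end{proposition}

\begin{proof}
Put $t:=1+\beta K-\alpha>0$. The drift condition and the two lower bounds in \eqref{eq:alpha} read
\[
P_\theta^\ast W\le\alpha+t+\gamma\beta V,\qquad t\le\bar\alpha,\qquad 2t\le(\alpha-\gamma)\beta R .
\]
In particular $\alpha>\gamma$. The drift condition also gives $\inf V\le\gamma\inf V+K$. Hence $V(x_0)\le R$ for some $x_0$, and $\bar\alpha\bar\mu(W)\le P_\theta^\ast W(x_0)<\infty$. Since also $\bar\mu(W)\ge1$, the measure
\[
\nu:=\frac{t}{\bar\mu(W)}\,\bar\mu\qquad\text{satisfies}\qquad\nu(W)=t,\quad 0\le\nu\le\bar\alpha\bar\mu .
\]
Let $|\varphi|\le W$. If $V(x)\le R$, then the measure $P_\theta(x,\cdot)-\nu$ is non-negative, so
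\[
|Q_\theta\varphi(x)|\le P_\theta^\ast W(x)-t\le\alpha+\gamma\beta V(x)\le\alpha W(x).
\]
If $V(x)>R$, then $2t\le(\alpha-\gamma)\beta V(x)$, and the triangle inequality gives
\[
|Q_\theta\varphi(x)|\le P_\theta^\ast W(x)+t\le\alpha+2t+\gamma\beta V(x)\le\alpha W(x).\qedhere
\]
\end{proof}

\begin{remark}[The role of $R$]
On the minorization set, subtracting $\nu$ cancels the excess $t$ in the drift inequality. Elsewhere it can at worst double this excess. The factor $2$ in the condition $R>2K/(1-\gamma)$ lets the drift absorb the doubled amount.
\end{remark}

By Proposition \ref{pr:key} we may define an operator and a functional by
\begin{equation}\label{eq:G}
G_\theta:=(I-Q_\theta)^{-1}=\sum_{n=0}^\infty Q_\theta^n,\qquad\mu_\theta^\ast:=\nu G_\theta ,
\end{equation}
and $\|G_\theta\|\le a$. The identity $(I-P_\theta^\ast+\nu)G_\theta=I$ is already the Poisson equation:
\begin{equation}\label{eq:basic}
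(I-P_\theta^\ast)G_\theta=I-\mu_\theta^\ast .
\end{equation}
The next statement justifies the notation $\mu_\theta^\ast$.

\begin{proposition}\label{pr:inv}
Under Assumptions \ref{as:drift} and \ref{as:minor}, $\mu_\theta^\ast$ is the unique invariant probability measure of $P_\theta$. Moreover, $\|\mu_\theta^\ast\|=\mu_\theta^\ast(W)\le m$, and
\begin{equation}\label{eq:erg}
\|P_\theta^{\ast n}-\mu_\theta^\ast\|\le(2+\beta K)\,a\,\alpha^n,\qquad n\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $\theta$. Since $I-P^\ast$ annihilates constants, $P^\ast(I-P^\ast)=(I-P^\ast)Q$. Multiplying \eqref{eq:basic} by $P^{\ast n}$ from the left therefore gives
\[
P^{\ast n}-\mu^\ast=(I-P^\ast)\,Q^n\,G,
\]
which implies \eqref{eq:erg}.

Thus, for every $x$, the probability measures $P^n(x,\cdot)\in\MV$ converge in norm to the functional $\mu^\ast$. By completeness, $\mu^\ast$ is a probability measure in $\MV$. It is invariant because $\mu^\ast P^\ast=\lim_nP^{\ast(n+1)}=\mu^\ast$. Any invariant probability measure $\pi$ satisfies $\pi(A)=\int P^n(x,A)\,\pi(\mathrm dx)\to\mu^\ast(A)$ by bounded convergence, so $\pi=\mu^\ast$. Finally, the drift condition gives $\mu^\ast(V)\le\gamma\mu^\ast(V)+K$, where $\mu^\ast(V)<\infty$. Hence $\mu^\ast(W)\le m$.
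\end{proof}

Although we shall not need it, the contraction theorem \cite[Theorem 3.1]{HM} is an immediate consequence of Proposition \ref{pr:key}, with the same constant.

\begin{corollary}\label{co:HM}
Under Assumptions \ref{as:drift} and \ref{as:minor}, $\osc{P_\theta^\ast\varphi}\le\alpha\osc{\varphi}$ for all $\theta\in\Theta$ and $\varphi\in\LV$.
\end{corollary}

The reason is that $P_\theta^\ast\varphi$ and $Q_\theta\varphi$ differ by a constant; see the Appendix.

\section{Existence and Uniqueness of the Solution}\label{sec:existence}

In this section $\theta$ is fixed and omitted from the notation. Note that for measurable $f$ the condition $\osc f<\infty$ is the same as $f\in\LV$.

\begin{theorem}\label{th:exist}
Let Assumptions \ref{as:drift} and \ref{as:minor} hold, let $f\in\LV$ and $h=\mu^\ast(f)$. Then the equation $(I-P^\ast)u=f-h$ has a solution in $\LV$, unique in this space up to an additive constant. The solution with $\mu^\ast(u)=0$ is
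\begin{equation}\label{eq:series}
u=\sum_{n=0}^\infty(P^{\ast n}f-h).
\end{equation}
The series converges absolutely in $\LV$, and $\|u\|_\beta\le K_u\osc f$ with $K_u:=(1+m)a$.
\end{theorem}

\begin{proof}
By \eqref{eq:basic}, $Gf$ is a solution. The difference $w$ of two solutions in $\LV$ satisfies $w=P^{\ast n}w\to\mu^\ast(w)$, so it is constant. The series converges absolutely by \eqref{eq:erg}. Its $n$-th term is $P^{\ast n}(I-P^\ast)Gf$, so the sum of its first $N$ terms is $Gf-P^{\ast N}Gf$. Letting $N\to\infty$ we get
\begin{equation}\label{eq:Z}
u=Zf,\qquad\text{where}\quad Z:=(I-\mu^\ast)G,\quad\|Z\|\le(1+m)a .
\end{equation}
Thus $u$ is a solution with $\mu^\ast(u)=0$. By \eqref{eq:series}, $Z$ annihilates constants, whence $\|u\|_\beta\le\|Z\|\,\osc f$.
\end{proof}

\section{Lipschitz Continuity of the Solution}\label{sec:lipschitz}

We now let $\theta$ vary, and impose the two smoothness conditions of \cite{CCGGR}.

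\begin{assumption}[Lipschitz Continuity of $P_\theta$]\label{as:P}
For some constant $L_P$ and all $\theta,\theta'\in\Theta$ we have $\|P_\theta^\ast-P_{\theta'}^\ast\|\le L_P|\theta-\theta'|$. Explicitly, for all $\varphi\in\LV$ and $x\in\X$,
\[
|P_\theta^\ast\varphi(x)-P_{\theta'}^\ast\varphi(x)|\le L_P|\theta-\theta'|\,\|\varphi\|_\beta\,(1+\beta V(x)).
\]
\end{assumption}

Adding a constant to $\varphi$ does not change the left hand side. Hence $\|\varphi\|_\beta$ may be replaced here by $\osc\varphi$, which gives \cite[Assumption 3]{CCGGR} in its original form.

\begin{assumption}[Lipschitz Continuity of $f_\theta$]\label{as:f}
For some constants $K_f,L_f$ and all $\theta,\theta'\in\Theta$, the functions $f_\theta\in\LV$ satisfy $\osc{f_\theta}\le K_f$ and $\|f_\theta-f_{\theta'}\|_\beta\le L_f|\theta-\theta'|$.
\end{assumption}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:drift}--\ref{as:f} hold. Let $h_\theta=\mu_\theta^\ast(f_\theta)$, and let $u_\theta=\sum_{n\ge0}(P_\theta^{\ast n}f_\theta-h_\theta)$ be the solution of \eqref{eq:poisson} with $\mu_\theta^\ast(u_\theta)=0$. Then for all $\theta,\theta'\in\Theta$
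\[
|h_\theta-h_{\theta'}|\le L_h|\theta-\theta'|,\qquad\|u_\theta-u_{\theta'}\|_\beta\le L_u|\theta-\theta'|,
\]
where
\begin{equation}\label{eq:constants}
L_h=m\,(L_f+aL_PK_f),\qquad L_u=(1+m)\,aL_f+(1+2m)\,a^2L_PK_f .
\end{equation}
\end{theorem}

\begin{proof}
Since $\nu$ does not depend on the parameter, $Q_\theta-Q_{\theta'}=P_\theta^\ast-P_{\theta'}^\ast$. The definitions \eqref{eq:G} and \eqref{eq:Z} give, in turn,
\begin{align*}
G_\theta-G_{\theta'}&=G_\theta\,(P_\theta^\ast-P_{\theta'}^\ast)\,G_{\theta'},\\
\mu_\theta^\ast-\mu_{\theta'}^\ast&=\mu_\theta^\ast\,(P_\theta^\ast-P_{\theta'}^\ast)\,G_{\theta'},\\
Z_\theta-Z_{\theta'}&=(I-\mu_\theta^\ast)(G_\theta-G_{\theta'})-(\mu_\theta^\ast-\mu_{\theta'}^\ast)\,G_{\theta'} .
\end{align*}
The norms of these differences are thus at most $L_P|\theta-\theta'|$ times $a^2$, $ma$ and $(1+2m)a^2$, respectively. Choose $c\in\mathbb R$ with $\|f_{\theta'}+c\|_\beta\le K_f$. The last two differences annihilate constants, so
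\begin{align*}
h_\theta-h_{\theta'}&=\mu_\theta^\ast(f_\theta-f_{\theta'})+(\mu_\theta^\ast-\mu_{\theta'}^\ast)(f_{\theta'}+c),\\
u_\theta-u_{\theta'}&=Z_\theta(f_\theta-f_{\theta'})+(Z_\theta-Z_{\theta'})(f_{\theta'}+c).
\end{align*}
Taking norms, with $\|\mu_\theta^\ast\|\le m$ and $\|Z_\theta\|\le(1+m)a$, completes the proof.
\end{proof}

\begin{remark}[The constants]
Our $K_u$ and $L_h$ coincide with those of \cite{CCGGR}. The value of $L_u$ stated there has $2+2m$ in place of $1+2m$.
\end{remark}

\section{The Poisson Equation under Relaxed Conditions}\label{sec:relaxed}

The second main result of \cite{CCGGR} requires drift and minorization only after $r$ steps. The next two conditions are Assumptions 5--7 of that paper.

\begin{assumption}[Drift and Minorization for $P_\theta^r$]\label{as:r}
For some integer $r\ge1$, the kernels $P_\theta^r$, $\theta\in\Theta$, satisfy Assumptions \ref{as:drift} and \ref{as:minor}.
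\end{assumption}

\begin{assumption}[One-Step Growth]\label{as:growth}
With the same $V$ and some constants $\gamma_1,K_1\ge0$, the inequality $P_\theta^\ast V\le\gamma_1V+K_1$ holds for every $\theta\in\Theta$.
\end{assumption}

In this section the constants $\gamma,K,\beta,\alpha,a,m,K_u$ are those belonging to the family $(P_\theta^r)$, and all norms are taken with this $\beta$. Assumption \ref{as:P} still refers to the one-step kernels. Put
\[
S_\theta:=\sum_{k=0}^{r-1}P_\theta^{\ast k},\qquad b:=\max\{\gamma_1,\,1+\beta K_1\},\qquad B:=rb^{r-1}.
\]

\begin{lemma}\label{le:powers}
Under Assumption \ref{as:growth} we have $\|P_\theta^\ast\|\le b$ and $\|S_\theta\|\le B$. If Assumption \ref{as:P} also holds, then
\[
\|P_\theta^{\ast r}-P_{\theta'}^{\ast r}\|\le BL_P|\theta-\theta'|,\qquad
\|S_\theta-S_{\theta'}\|\le(r-1)BL_P|\theta-\theta'| .
\]
\end{lemma}

This is the product rule for bounded Lipschitz maps; the calculation is in the Appendix.

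\begin{theorem}\label{th:exist-r}
Under Assumptions \ref{as:r} and \ref{as:growth}, each $P_\theta$ has a unique invariant probability measure $\mu_\theta^\ast$. It belongs to $\MV$, and the conclusions of Theorem \ref{th:exist} hold with $BK_u$ in place of $K_u$.
\end{theorem}

\begin{proof}
Omit $\theta$, and let $\mu^\ast$ be the measure given by Proposition \ref{pr:inv} for $P^r$. For $j\ge0$ and $0\le k<r$ we have
\begin{equation}\label{eq:blocks}
P^{\ast(jr+k)}-\mu^\ast=P^{\ast k}\,(P^{\ast jr}-\mu^\ast).
\end{equation}
By \eqref{eq:erg} for $P^r$ and the bound $\|P^\ast\|\le b$, it follows that $\|P^{\ast n}-\mu^\ast\|\to0$ geometrically. As before, this shows that $\mu^\ast$ is the unique invariant probability measure of $P$, that two solutions in $\LV$ differ by a constant, and that \eqref{eq:series} converges absolutely.

Let $v=\sum_{j\ge0}(P^{\ast jr}f-h)$ be the solution given by Theorem \ref{th:exist} for $P^r$. Applying \eqref{eq:blocks} to $f$ and summing over $j$ and $k$, we find that the sum of \eqref{eq:series} is $u=Sv$. Therefore
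\[
(I-P^\ast)u=(I-P^{\ast r})v=f-h,\qquad\mu^\ast(u)=r\mu^\ast(v)=0,\qquad\|u\|_\beta\le BK_u\osc f.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main-r}
Let Assumptions \ref{as:P}--\ref{as:growth} hold. Let $\widetilde L_h$ and $\widetilde L_u$ be given by \eqref{eq:constants} with $BL_P$ in place of $L_P$. Then the two Lipschitz bounds of Theorem \ref{th:main} hold with the constants
\[
L_{r,h}=\widetilde L_h,\qquad L_{r,u}=B\big(\widetilde L_u+(r-1)L_PK_uK_f\big).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{le:powers}, Theorem \ref{th:main} applies to the family $(P_\theta^r)$. Hence $h_\theta$ and the functions $v_\theta$ of the preceding proof are Lipschitz continuous, with constants $\widetilde L_h$ and $\widetilde L_u$. Also $\|v_{\theta'}\|_\beta\le K_uK_f$ by Theorem \ref{th:exist}. It remains to apply Lemma \ref{le:powers} to
\[
u_\theta-u_{\theta'}=S_\theta(v_\theta-v_{\theta'})+(S_\theta-S_{\theta'})v_{\theta'} .\qedhere
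\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Under Assumptions \ref{as:drift} and \ref{as:minor}, every $P_\theta^\ast$ is the sum of a strict contraction and one fixed operator with constant values. The Poisson equation is then solved by the fixed point of $v\mapsto f_\theta+Q_\theta v$, and $h_\theta$ is the integral of this fixed point with respect to $\nu$. Seen in this way, Theorem \ref{th:main} expresses the Lipschitz dependence of the fixed point of a uniform contraction on its data.

Our proof of Proposition \ref{pr:key} uses a minorizing measure common to all states of the sublevel set, as assumed in \cite{CCGGR} and \cite{HM}. The arguments of \cite{CM} and \cite{ZZ} also cover transition probabilities that only overlap in pairs, and we make no claim in that setting. Nor do we address the question raised in \cite{CCGGR} of weakening Assumption \ref{as:P} to a smaller class of test functions. The proof of Theorem \ref{th:main} does show what is needed for this: $P_\theta^\ast-P_{\theta'}^\ast$ is applied only to the two functions $G_{\theta'}(f_{\theta'}+c)$ and $G_{\theta'}^2(f_{\theta'}+c)$.

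\appendix
\section{Proofs}

\begin{proof}[Proof of Corollary \ref{co:HM}]
For any $c\in\mathbb R$ the functions $P_\theta^\ast\varphi$ and $Q_\theta(\varphi+c)$ differ by a constant. Hence
\[
\osc{P_\theta^\ast\varphi}\le\|Q_\theta(\varphi+c)\|_\beta\le\alpha\|\varphi+c\|_\beta ,
\]
and we minimize over $c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:powers}]
We have $P_\theta^\ast W\le1+\beta K_1+\gamma_1\beta V\le bW$, so $\|P_\theta^\ast\|\le b$. Since $b\ge1$, also $\|S_\theta\|\le rb^{r-1}=B$. For $1\le k\le r$ the operator
\[
P_\theta^{\ast k}-P_{\theta'}^{\ast k}=\sum_{i=0}^{k-1}P_\theta^{\ast i}\,(P_\theta^\ast-P_{\theta'}^\ast)\,P_{\theta'}^{\ast(k-1-i)}
\]
has norm at most $kb^{k-1}L_P|\theta-\theta'|\le BL_P|\theta-\theta'|$. Take $k=r$ for the first Lipschitz bound, and sum over $1\le k\le r-1$ for the second.
\end{proof}

\end{document}
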